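# How often does Stein's covariance estimator need isotonizing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's covariance estimator consists of an explicit formula and an isotonizing algorithm, which intervenes when the formula returns negative or misordered eigenvalues. We study the probability that no intervention is needed, given $n\geqslant p$ Gaussian observations in dimension $p$. For covariance matrices with condition number at most a fixed $\kappa>1$, there is a sharp threshold at $n=8p^2\ln p/(\ln\kappa)^2$ as $p\to\infty$. Below it the probability tends to zero uniformly, and above it the probability tends to one for a geometric spectrum. When the condition number is $1+O(\sqrt{p/n})$, we determine the probability up to a factor $e^{O(p)}$ in terms of the Frobenius distance from sphericity. Under sphericity it is $p^{-3p/2}e^{O(p)}$ for every sample size. Nevertheless, the mode of the sample log-eigenvalues never requires isotonizing. We also compute exactly the volume, in the simplex of reciprocal sample eigenvalues, of the region where all of Stein's estimates are positive.

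**Keywords:** Covariance estimation, Steinian estimation, Isotonizing algorithm, Wishart eigenvalues, Sharp threshold

## 1. Introduction

Most multivariate procedures start from an estimate of a $p\times p$ covariance matrix $\Sigma$. Unless the sample size $n$ is much larger than $p$, the sample eigenvalues are too dispersed. Stein [16] corrected them by approximately minimizing an unbiased estimator of risk (UBEOR). The resulting "raw" estimates can be negative or out of order, and an isotonizing algorithm then pools them [9].

Such violations matter, since orthogonally invariant estimators that do not preserve order are inadmissible [14]. Haff [6] imposed the order as a constraint, and Ledoit and Wolf [8] smoothed the singularities of Stein's formula. The role of the algorithm was studied by simulation in [11]. The work closest to ours is that of Rajaratnam and Vincenzi [13]. They divide the space of sample spectra into regions according to the violations that occur, and compute volumes of such regions for $p\leqslant4$. In any dimension, they prove that sufficiently separated sample eigenvalues produce no violation. To our knowledge, no theorem describes the probability of that outcome as the dimension grows.

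This paper asks for the probability $\Pi_{p,n}(\Sigma)$ that, for Gaussian data, Stein's formula can be used as it stands. The answer has two main components.

The first is the order of magnitude of this probability. If the eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$ of $\Sigma$ have mean $\bar\lambda$ and satisfy $\lambda_1/\lambda_p\leqslant1+K\sqrt{p/n}$, then
$$\Pi_{p,n}(\Sigma)=\frac{e^{O_K(p)}}{p!}\bigg[\frac1{\sqrt p}+\frac n{p^2}\sum_{j=1}^p\Big(\frac{\lambda_j}{\bar\lambda}-1\Big)^2\bigg]^p .$$
When $n/p$ is bounded, this covers all matrices of bounded condition number. For these, up to a factor $e^{O(p)}$, the raw estimates are no more likely to be in order than a shuffled deck of $p$ cards. Near sphericity they are far less likely to be so.

The second is the sample size at which the algorithm can become unnecessary. For condition numbers bounded by a fixed $\kappa>1$, it is asymptotically $8p^2\ln p/(\ln\kappa)^2$, and the constant is attained by the geometric spectra that serve as test cases in [13].

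Sections 2 and 3 introduce the estimator and its basic properties. Section 4 studies sign violations and gives an exact volume formula. Section 5 studies order violations and contains the two results above. Section 6 concludes. The proofs are collected in the Supplemental Material.

## 2. Preliminaries

Let $n\geqslant p\geqslant2$ and $S=\Sigma^{1/2}ZZ^t\Sigma^{1/2}\sim W_p(\Sigma,n)$, where $\Sigma$ is positive definite and $Z$ is a $p\times n$ standard Gaussian matrix. Write $S=HLH^t$, where $H$ is orthogonal with columns $h_j$ and $L=\mathrm{diag}(l)$. Almost surely $l$ lies in $\mathscr D_p=\{l_1>\dots>l_p>0\}$.

Put $a=n-p+1$. Stein's raw estimates and their reciprocals are
$$\widehat\varphi_j^{\rm St}=\frac{l_j}{\alpha_j},\qquad y_j=\frac{\alpha_j}{l_j},\qquad\text{where}\quad \alpha_j=a+2l_j\sum_{i\ne j}\frac1{l_j-l_i}.$$
The isotonizing algorithm divides the indices into consecutive blocks and uses the value $\sum l_j/\sum\alpha_j$ on each block. Its output $\widehat\varphi^{\rm St+iso}$ is positive and nonincreasing [9, 13]. Define
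$$\mathscr E_{p,n}=\{l:\ y_j>0\ \text{for all }j\},\qquad \mathscr O_{p,n}=\{l:\ y_1\leqslant\dots\leqslant y_p\},\qquad \Pi_{p,n}(\Sigma)=\mathbb P_\Sigma(l\in\mathscr O_{p,n}).$$
Since $y_1>0$ always, $\mathscr O_{p,n}\subset\mathscr E_{p,n}$, and $\mathscr O_{p,n}$ is exactly the set where the algorithm changes nothing. In the ratio coordinates of [13], these two sets are $\Omega_{p,n}$ and the complement of $\Lambda_{p,n}$.

Let $T=\sum l_j$, let $g_k=l_k-l_{k+1}$ for $k<p$, and let $g_p=l_p/\sqrt a$. Grouping terms in pairs gives
$$A_k:=\sum_{j\leqslant k}\alpha_j=nk+\sum_{i\leqslant k<j}\frac{l_i+l_j}{l_i-l_j},\tag{1}$$
$$\sum y_j=a\sum l_j^{-1},\qquad\sum l_jy_j=np,\qquad\sum l_j^2y_j=(n+p-1)T.\tag{2}$$

The density of $l$ is [10, Theorem 3.2.18]
$$f(l)=\frac{\tilde f(l)}{\prod l_j},\qquad \tilde f\propto e^{W/2+\Theta},\tag{3}$$
where
$$W(l)=a\sum_j\ln l_j+2\sum_{i<j}\ln(l_i-l_j),\qquad\Theta(l)=\ln\int_{O(p)}e^{-\mathrm{tr}(\Sigma^{-1}HLH^t)/2}\,dH .$$
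Thus $\tilde f$ is the density of the log-eigenvalues. The function $\Theta$ is convex by Hölder's inequality, and
$$\theta_j(l):=-2\,\partial_j\Theta(l)=\mathbb E[h_j^t\Sigma^{-1}h_j\mid l].$$
The values $1/\theta_j$ form the oracle rule, which minimizes the entropy risk at $\Sigma$ among orthogonally invariant estimators (see, e.g., [19]).

Finally, let $\nu\geqslant0$ be the least number such that all singular values of $Z$ lie within $\sqrt p+\nu$ of $\sqrt n$. Then [5, Theorem II.13]
$$\mathbb P(\nu>t)\leqslant2e^{-t^2/2}.\tag{4}$$
The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

## 3. Stein's raw estimator: basic properties

The starting point is the identity $y=\nabla W$. The matrix $M=-\nabla^2W$ is positive definite, because
$$u^tMu=a\sum_j\frac{u_j^2}{l_j^2}+2\sum_{i<j}\frac{(u_i-u_j)^2}{(l_i-l_j)^2}.\tag{5}$$
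Let $\xi_1>\dots>\xi_p$ be the zeros of the Laguerre polynomial $L_p^{(n-p)}$. They enter through the electrostatic characterization of Stieltjes [17, Sect. 6.7].

**Lemma 1.**

*(i) The map $l\mapsto y$ is a diffeomorphism of $\mathscr E_{p,n}$ onto $(0,\infty)^p$ that sends $\xi$ to $(1,\dots,1)$. Moreover, $|\xi_j-n|\leqslant3\sqrt{np}$ and $\prod\xi_j=n!/(n-p)!\geqslant(n/e)^p$.*

*(ii) On $\mathscr E_{p,n}$, we have $\xi_j/\max_iy_i\leqslant l_j\leqslant\xi_j/\min_iy_i$, and $v^tM^{-1}v\leqslant np\max_j(v_j/y_j)^2$ for all $v\in\mathbb R^p$.*

*(iii) On $\mathscr O_{p,n}$, we have $n/l_1\leqslant y_j\leqslant n/l_p$ and $\mathrm{tr}(LM)\leqslant p^2y_p$.*

The oracle preserves order, by the classical fact that symmetric convex functions are Schur-convex. We need a quantitative form of this property.

**Lemma 2.** *Let $B=(l_1-l_p)(\lambda_p^{-1}-\lambda_1^{-1})$. Then $\theta_j\in[\lambda_1^{-1},\lambda_p^{-1}]$ for all $j$, and for $k<p$,*
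$$\theta_{k+1}-\theta_k\geqslant\frac{g_k}{(p+2+B)^3}\sum_{r<s}\big(\lambda_r^{-1}-\lambda_s^{-1}\big)^2 .$$

**Proposition 1.** *For every $\Sigma$, the function $\tilde f$ attains its maximum on $\mathscr D_p$. Every maximizer $l^*$ satisfies $y(l^*)=\theta(l^*)$ and belongs to $\mathscr O_{p,n}$.*

Indeed, $\tilde f$ vanishes at the boundary of $\mathscr D_p$ and at infinity, and $2\nabla\ln\tilde f=y-\theta$. (A relation of this kind underlies Haff's variational form of Bayes estimators [6].) At the most likely spectrum, therefore, Stein's raw estimator equals the oracle and needs no correction. The next lemma limits how much the raw estimates can concentrate, there or anywhere else.

**Lemma 3.** *Let $J\subseteq\{1,\dots,p\}$ be nonempty, and let $\psi$ be a positive log-convex function on $\mathscr D_p$. Given $l_{J^c}$, the map $l_J\mapsto y_J$ is injective. The conditional density of $y_J$ at the image of $l$ is at most*
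$$C^{|J|}\;\frac{\mathbb E[\psi\mid l_{J^c}]}{\psi(l)}\;\prod_{j\in J}g_j ,$$
*where $C$ is an absolute constant.*

## 4. A study of sign violations

### 4.1. The case $p=2$

Put $t=(l_1-l_2)/(l_1+l_2)$. Then $\alpha_1=n+1/t$ and $\alpha_2=n-1/t$, so $\mathscr E_{2,n}=\{t>1/n\}$. If the normalized reciprocals of the eigenvalues are uniform on the unit simplex, then $t$ is uniform on $(0,1)$. The relative volume of $\mathscr E_{2,n}$ is then $1-1/n$.

### 4.2. The arbitrary $p$ case

In [13] volume is measured in the ratios $l_{j+1}/l_j$, and it is evaluated numerically for $p=3,4$. In reciprocal coordinates there is a closed form in every dimension.

**Proposition 2.** *Let $z$ be uniform on the simplex $\{z_j>0,\ \sum z_j=1\}$, and let $l$ be the decreasing rearrangement of $(1/z_1,\dots,1/z_p)$. Then*
$$\mathbb P(l\in\mathscr E_{p,n})=\frac{(n-p+1)^p}{n(n-1)\cdots(n-p+1)} .$$

This volume equals $1/p!$ when $n=p$, and it tends to $e^{-1/(2x)}$ when $p\to\infty$ and $n/p^2\to x>0$. The formula holds because the map $z\mapsto y$, which is $p!$-to-one over the positive orthant, preserves Lebesgue measure up to a constant. This is a homogeneous analogue of the Boole-type identity of Aomoto and Forrester [2].

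## 5. A study of order violations

### 5.1. The case $p=2$

In the notation above, $\mathscr O_{2,n}=\{t^2\geqslant1/n\}$. If $\Sigma=I$, it follows from (3) that $\mathbb P(t^2\geqslant x)=(1-x)^{(n-1)/2}$. Hence
$$\Pi_{2,n}(I)=(1-1/n)^{(n-1)/2}>e^{-1/2}.$$
In two dimensions the raw estimator is thus usable more often than not, even under sphericity. This is a poor guide to large $p$.

### 5.2. The arbitrary $p$ case

We begin with two bounds that require no assumption on $\Sigma$. Let $U$ be the number of indices with $\widehat\varphi_j^{\rm St+iso}=\widehat\varphi_j^{\rm St}$.

**Proposition 3.** *There is an absolute constant $C$ such that, for all $\Sigma$, all $x>1$ and all integers $m\geqslant1$,*
$$\mathbb P_\Sigma\big(l\in\mathscr O_{p,n},\ l_1/l_p\leqslant x\big)\leqslant\Big(\frac{Cn(\ln x)^2}{p^2}\Big)^{p-1},\tag{6}$$
$$\mathbb P_\Sigma\big(U\geqslant2m+2,\ l_1/l_p\leqslant x\big)\leqslant2\Big(\frac{Cn(x-1)^2}{m^2}\Big)^m .\tag{7}$$

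Suppose that $p\to\infty$ with $n\geqslant2p$ and $\lambda_1/\lambda_p$ bounded. By (4) and (7), the algorithm then overwrites all but $O(\sqrt n)$ of the raw estimates, with probability tending to one.

The first main result is two-sided.

**Proposition 4.** *For every $K>0$ there are constants $c,C>0$ with the following property. If $n\geqslant p\geqslant2$ and $\lambda_1/\lambda_p\leqslant1+K\sqrt{p/n}$, then*
$$\frac{(c\,\varepsilon)^p}{p!}\leqslant\Pi_{p,n}(\Sigma)\leqslant\frac{(C\varepsilon)^p}{p!},\qquad\text{where}\quad\varepsilon=\frac1{\sqrt p}+\frac n{p^2}\sum_{j=1}^p\Big(\frac{\lambda_j}{\bar\lambda}-1\Big)^2 .$$
*In particular, $\ln\Pi_{p,n}(I)=-\tfrac32p\ln p+O(p)$ uniformly in $n\geqslant p$.*

The two terms of $\varepsilon$ correspond to two ways of being in order. The estimates can follow the trend of the oracle, whose slope is bounded below in Lemma 2. Alternatively, the sample can be overdispersed by chance and so create a trend of its own. The second mechanism dominates when $\sum(\lambda_j/\bar\lambda-1)^2\ll p^{3/2}/n$.

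The second main result locates the transition. As in [13], let $\Sigma(r)=\mathrm{diag}(1,r,\dots,r^{p-1})$.

**Proposition 5.** *Fix $\kappa>1$ and $0<\gamma<1$. Let $p\to\infty$ with $n=n(p)\geqslant p$, and put*
$$n^\star=\frac{8p^2\ln p}{(\ln\kappa)^2}.$$

*(i) If $n\leqslant(1-\gamma)n^\star$, then $\sup\{\Pi_{p,n}(\Sigma):\lambda_1/\lambda_p\leqslant\kappa\}\to0$.*

*(ii) If $n\geqslant(1+\gamma)n^\star$ and $r=\kappa^{-1/(p-1)}$, then $\Pi_{p,n}(\Sigma(r))\to1$.*

**Remark 1.** It is observed in [13] that order appears to be preserved wherever the UBEOR of the raw estimator is below that of the maximum likelihood estimator. This fails for $p=n=4$. Take $l_2/l_1=1/2$ and let the other two ratios tend to zero. Then $\alpha\to(9,3,3,1)$, so the first two estimates are reversed. Yet the difference of the two UBEORs tends to $80/81+\ln(81/256)<0$.

## 6. Summary and concluding remarks

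At the mode of the sample log-eigenvalues, Stein's formula reproduces the oracle. For Gaussian data with a bounded condition number and large $p$, however, the formula needs correction with probability tending to one until $n$ is of order $p^2\ln p$. The isotonizing algorithm is therefore an integral part of the estimator well beyond the regime in which $n$ and $p$ are comparable.

We have not identified the factor $e^{O(p)}$ in Proposition 4. We have also not determined the order of $\Pi_{p,n}(\Sigma)$ for general spectra outside the range of that proposition.

## References

[1] Ahmed, S., Bruschi, M., Calogero, F., Olshanetsky, M.A., Perelomov, A.M.: Properties of the zeros of the classical polynomials and of the Bessel functions. Nuovo Cimento B **49**, 173–199 (1979)

[2] Aomoto, K., Forrester, P.J.: On a Jacobian identity associated with real hyperplane arrangements. Compositio Math. **121**, 263–295 (2000)

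[3] Ball, K., Pajor, A.: Convex bodies with few faces. Proc. Amer. Math. Soc. **110**, 225–231 (1990)

[4] Bobkov, S.G., Ledoux, M.: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. **10**, 1028–1052 (2000)

[5] Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366. North-Holland (2001)

[6] Haff, L.R.: The variational form of certain Bayes estimators. Ann. Statist. **19**, 1163–1190 (1991)

[7] Ledoux, M.: *The Concentration of Measure Phenomenon*. Amer. Math. Soc. (2001)

[8] Ledoit, O., Wolf, M.: Quadratic shrinkage for large covariance matrices. Bernoulli **28**, 1519–1547 (2022)

[9] Lin, S.P., Perlman, M.D.: A Monte Carlo comparison of four estimators of a covariance matrix. In *Multivariate Analysis VI*, 411–429. North-Holland (1985)

[10] Muirhead, R.J.: *Aspects of Multivariate Statistical Theory*. Wiley (1982)

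[11] Naul, B., Rajaratnam, B., Vincenzi, D.: The role of the isotonizing algorithm in Stein's covariance matrix estimator. Comput. Statist. **31**, 1453–1476 (2016)

[12] Pisier, G.: Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. **1206**, 167–241 (1986)

[13] Rajaratnam, B., Vincenzi, D.: A theoretical study of Stein's covariance estimator. Biometrika **103**, 653–666 (2016)

[14] Sheena, Y., Takemura, A.: Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. J. Multivariate Anal. **41**, 117–131 (1992)

[15] Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. **62**, 626–633 (1967)

[16] Stein, C.: Lectures on the theory of estimation of many parameters. J. Soviet Math. **34**, 1373–1403 (1986)

[17] Szegő, G.: *Orthogonal Polynomials*, 4th edn. Amer. Math. Soc. (1975)

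[18] Varchenko, A.: Critical points of the product of powers of linear functions and families of bases of singular vectors. Compositio Math. **97**, 385–401 (1995)

[19] Yekutieli, D., Xiang, D., Wallin, J., Bogdan, M.: Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751 (2026)

# Supplemental Material

## A. Proofs of the lemmas

**Proof of Lemma 1.** (i) By (5), $\nabla W$ is injective and has an invertible derivative. If $y$ has positive entries, $W(l)-\langle y,l\rangle$ tends to $-\infty$ at the boundary of $\mathscr D_p$ and at infinity. It therefore has a critical point, which is a preimage of $y$.

The polynomial $P(z)=\prod(z-\xi_j)$ satisfies $zP''+(a-z)P'+pP=0$. At $z=\xi_j$ this equation reads $y_j(\xi)=1$. The value of $\prod\xi_j$ is read off the constant term, and $(n!/(n-p)!)^{1/p}\geqslant(n!)^{1/n}\geqslant n/e$.

The $\xi_j$ are the eigenvalues of the Jacobi matrix with diagonal entries $a+2k$ $(0\leqslant k<p)$ and off-diagonal entries $\sqrt{k(k+a-1)}$ $(1\leqslant k<p)$. Gershgorin's theorem gives $|\xi_j-n|\leqslant p+2\sqrt{np}$.

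(ii) Since $M$ is positive definite with negative off-diagonal entries, $M^{-1}$ has nonnegative entries. The inverse map $y\mapsto l$ has derivative $-M^{-1}$, so each $l_j$ is nonincreasing in each $y_i$. Comparison with constant vectors $y$ gives the first claim. By homogeneity $Ml=y$. Hence $y^tM^{-1}y=np$, and the second claim follows by comparing entries.

(iii) By (1), $\alpha_1\geqslant n\geqslant\alpha_p$, which gives the range of the $y_j$. Now expand $\sum l_jy_j^2$. The terms with three distinct indices cancel, because the second divided difference of a linear function vanishes. The terms linear in $a$ cancel by antisymmetry. Thus
$$\sum_j\alpha_jy_j=a^2\sum_j\frac1{l_j}+4\sum_j\sum_{i\ne j}\frac{l_j}{(l_j-l_i)^2},$$
and so, by (2) and (5),
$$2\,\mathrm{tr}(LM)=\sum_j(\alpha_j-a+2)y_j .$$
We have $A_k\geqslant nk$, with equality at $k=p$. Since $y$ is nondecreasing, summation by parts gives $\sum\alpha_jy_j\leqslant n\sum y_j$. Hence $2\,\mathrm{tr}(LM)\leqslant(p+1)\sum y_j\leqslant2p^2y_p$. □

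**Proof of Lemma 2.** The range of $\theta_j$ is clear. Assume that $A:=\Sigma^{-1}=\mathrm{diag}(b_1,\dots,b_p)$. Throughout, $l$ is fixed and $H$ has density proportional to $e^{-\mathrm{tr}(AS)/2}$ on $O(p)$.

Let a dot denote differentiation along the rotation $\dot x_s=x_r$, $\dot x_r=-x_s$, applied to every column of $H$. The invariance of Haar measure gives, for smooth $G$,
$$\mathbb E\dot G=(b_s-b_r)\,\mathbb E[GS_{rs}].\tag{A.1}$$
Taking $G=S_{rs}$ yields $\mathbb E[S_{rr}-S_{ss}]=(b_s-b_r)\mathbb ES_{rs}^2$. Also, $\mathbb ES$ is diagonal by sign symmetry. So $\mathbb ES$ commutes with $A$, and their eigenvalues are oppositely ordered. Exchanging the roles of $A$ and $L$ gives
$$\theta_{k+1}-\theta_k=g_k\,\mathbb E(h_k^tAh_{k+1})^2 .\tag{A.2}$$

Let $x=h_j$ be any column. We claim that, for $t\neq r$,
$$\mathbb Ex_r^2\geqslant\frac1{p+B},\qquad\mathbb E[x_r^2x_t^2]\geqslant\frac{\mathbb Ex_t^2}{p+2+B}.\tag{A.3}$$
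Let $\phi=x_t^d$ with $d\in\{0,2\}$. Take $G=x_rx_s\phi$ in (A.1) and sum over $s\ne r$:
$$\mathbb E\big[((p+d)x_r^2-1)\phi\big]=\mathbb E\big[\phi\,x_r\,e_r^tS(A-b_r)x\big].\tag{A.4}$$

Given $x$, the other columns follow a law of the same type on $x^\perp$. The matrix $A$ is replaced by its compression $A'$, and the value of $B$ does not increase. Hence $\mathbb E[S\mid x]=l_jxx^t+S'$, where $S'$ acts on $x^\perp$ and commutes with $A'$. Its eigenvalues lie in $[l_p,l_1]$ and are ordered oppositely to those of $A'$. We can therefore choose $\sigma\in[l_p,l_1]$ such that $(S'-\sigma)(A'-b_r)$ is negative semidefinite on $x^\perp$.

Put $z=e_r-x_rx\in x^\perp$. Since $(A-b_r)e_r=0$, we may replace $S$ by $S-\sigma$ in (A.4), and $x_r(A-b_r)x=-(A-b_r)z$. Consequently
$$x_re_r^t\,\mathbb E[S-\sigma\mid x]\,(A-b_r)x=x_r^2(l_j-\sigma)\,x^t(A-b_r)x-z^t(S'-\sigma)(A'-b_r)z\geqslant-Bx_r^2 .$$
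Substitution in (A.4) proves (A.3).

Since $\mathbb E[xx^t]$ is diagonal, (A.3) shows that $\mathbb E[xx^t]\succeq I/(p+B)$. Apply this bound to $h_{k+1}$ on $x^\perp$, conditionally on $x=h_k$. We obtain
$$\mathbb E(h_k^tAh_{k+1})^2\geqslant\frac{\mathbb E\big[|Ax|^2-(x^tAx)^2\big]}{p+B}=\frac{\sum_{r<s}(b_r-b_s)^2\,\mathbb E[x_r^2x_s^2]}{p+B}.$$
The lemma now follows from (A.2) and (A.3). □

**Proof of Lemma 3.** We use Šidák's inequality [15]: centered jointly Gaussian variables satisfy $\mathbb P(|t_e|\leqslant x\ \forall e)\geqslant\prod_e\mathbb P(|t_e|\leqslant x)$. It plays a similar part in volume estimates for polytopes (cf. [3]).

Write $W=\sum_ec_e\ln\ell_e(l)$, where the $\ell_e$ are linear forms and $c_e\geqslant1$. For $u$ supported on $J$, put $t_e=\ell_e(u)/\ell_e(l)$, so that $\sum c_et_e^2=u^tMu$. Let $\mathcal U$ be the symmetric set on which all $|t_e|\leqslant1/2$.

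For $u\in\mathcal U$ we have $l\pm u\in\mathscr D_p$. By (3), $\psi fe^{-W/2}$ is log-convex. Therefore
$$\frac{(\psi f)(l+u)+(\psi f)(l-u)}2\geqslant(\psi f)(l)\prod_e(1-t_e^2)^{c_e/4}\geqslant(\psi f)(l)\,e^{-u^tMu/2}.$$
Integration over $\mathcal U$ gives
$$\int\psi f\,dl_J\geqslant(\psi f)(l)\,(\det M_{JJ})^{-1/2}\,\mathbb P(u\in\mathcal U),\qquad u_J\sim\mathcal N(0,M_{JJ}^{-1}).$$
The variances $\sigma_e^2$ of the $t_e$ satisfy $c_e\sigma_e^2\leqslant1$ and $\sum c_e\sigma_e^2=|J|$. Hence $\mathbb P(u\in\mathcal U)\geqslant\prod_e e^{-C\sigma_e^2}\geqslant e^{-C|J|}$.

By strict concavity, $l_J\mapsto y_J$ is injective, and its Jacobian has modulus $\det M_{JJ}$. This proves the stated bound with $(\det M_{JJ})^{-1/2}$ in place of $\prod_Jg_j$.

Finally, (5) gives $u^tMu\geqslant\sum_{j\in J}(u_j-u_{j+1})^2/g_j^2$, where $u_{p+1}=0$. The forms $u_j-u_{j+1}$, $j\in J$, make up a unitriangular system in $u_J$. Thus $\det M_{JJ}\geqslant\prod_Jg_j^{-2}$. □

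## B. Proof of Proposition 2

Regard $l\mapsto y$ as a rational map on $\mathbb C^p$, defined where the $l_j$ are distinct and nonzero. It has finite degree $d$. For generic $y$, put
$$\mathcal J(y)=\sum_{l\,:\,y(l)=y}\frac1{\det M(l)\prod_j l_j^2}.$$
This is a field trace, hence a rational function of $y$, and it is homogeneous of degree zero. We show that it is constant.

*Step 1: location of the poles.* Let $\mathcal B$ be the complement of the hyperplanes $\sum_{j\in J}y_j=0$, $J\neq\emptyset$. We claim that the map is proper over $\mathcal B$. Take a sequence along which $y$ converges in $\mathcal B$ and each $l_j$ converges in $\mathbb C\cup\{\infty\}$.

If the set $J$ of divergent coordinates were nonempty, then
$$\sum_{j\in J}y_j=a\sum_{j\in J}\frac1{l_j}+2\sum_{j\in J,\,i\notin J}\frac1{l_j-l_i}\tag{B.1}$$
would tend to zero, which is impossible. Next, let $J$ be the set of all coordinates with a given limit $x$. The sum $\sum_J(l_j-x)y_j$ tends to zero. By direct computation it also tends to $|J|(|J|-1)+a|J|\mathbf 1_{x=0}$. Hence $|J|=1$ and $x\ne0$, which proves the claim.

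For compact $\mathcal C\subset\mathcal B$, the Cauchy–Schwarz inequality and a change of variables now give
$$\int_{\mathcal C}|\mathcal J|^2\leqslant d\int_{y(l)\in\mathcal C}\prod_j|l_j|^{-4}<\infty .$$
A rational function is not square integrable near a generic point of its polar set. So the poles of $\mathcal J$ lie on the excluded hyperplanes.

*Step 2: real points.* As in [18], all preimages of a real $y$ are real, because
$$\sum_j\mathrm{Im}\,l_j\;\mathrm{Im}\,y_j=-a\sum_j\frac{(\mathrm{Im}\,l_j)^2}{|l_j|^2}-2\sum_{i<j}\frac{(\mathrm{Im}(l_i-l_j))^2}{|l_i-l_j|^2}.$$
By (5), it follows that $|\mathcal J|\leqslant d/a^p$ at generic real points. This rules out a pole along a real hyperplane. Hence $\mathcal J$ is a polynomial, and by homogeneity it is constant.

*Step 3: the constant.* If all $y_j>0$, then (B.1), applied to the set of negative coordinates, shows that all $l_j>0$. By Lemma 1 and symmetry there are exactly $p!$ preimages, and they depend continuously on $y$. At $y=(1,\dots,1)$ they are the permutations of $\xi$.

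At $\xi$ the matrix $LM$ has eigenvalues $1,\dots,p$. This is classical [1], and we recall the argument. Let $P_l(z)=\prod(z-l_j)$ and $\mathcal L=z\partial_z^2+(a-z)\partial_z+p$. Lagrange interpolation gives
$$\mathcal LP_l=\sum_jl_j(y_j-1)\frac{P_l(z)}{z-l_j}.$$
Differentiating in $l$ at $\xi$ shows that $LM$ represents $\mathcal L$ on polynomials of degree less than $p$. On monomials $\mathcal L$ is triangular with diagonal $p,\dots,1$. Thus $\det(LM)=p!$ and $\mathcal J=1/\prod\xi_j=(n-p)!/n!$.

Since $\mathscr E_{p,n}$ is a cone, we may take the $z_j$ to be independent standard exponential variables. By (2), $\sum z_j=\sum y_j/a$. The required probability is therefore
$$\int_{(0,\infty)^p}e^{-\sum y_j/a}\,\mathcal J\,dy=\frac{a^p\,(n-p)!}{n!}.\qquad\square$$

## C. Proof of Proposition 3

For (6), apply Lemma 3 with $\psi=1$ and $J=\{1,\dots,p-1\}$. On the event in question,
$$g_k\leqslant l_k\ln\frac{l_k}{l_{k+1}}=\frac{\alpha_k}{y_k}\ln\frac{l_k}{l_{k+1}},\qquad k<p .$$
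The $\alpha_k$ are positive and sum to at most $np$, and the logarithms sum to at most $\ln x$. By the inequality of arithmetic and geometric means (AM–GM), the conditional density of $(\ln y_k)_{k<p}$ is at most $(Cn\ln x/p)^{p-1}$ there.

By Lemma 1(iii), these variables are ordered and lie in an interval of length $\ln x$ determined by $l_p$. That region has volume $(\ln x)^{p-1}/(p-1)!$, and (6) follows.

For (7), apply (1) to the first and last blocks. It shows that all isotonized values lie in $[l_p/n,l_1/n]$. If $U\geqslant2m+2$, there is thus a set $J\subseteq\{2,\dots,p-1\}$ of $m$ indices of equal parity such that $y_J$ is nondecreasing with entries in $[n/l_1,n/l_p]$.

Given $l_{J^c}$, Lemma 3 bounds the probability of this event by
$$\frac{C^m}{m!}\Big(\frac n{l_p}-\frac n{l_1}\Big)^m\prod_{j\in J}(l_{j-1}-l_{j+1}).$$
For each parity, the sum of the products over $J$ is at most $(l_1-l_p)^m/m!$. It remains to take expectations over $\{l_1/l_p\leqslant x\}$, where $(l_1-l_p)(l_p^{-1}-l_1^{-1})\leqslant(x-1)^2$. □

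## D. Proof of Proposition 4

Constants in this section depend only on $K$. Normalize $\bar\lambda=1$, and put
$$\tau=\sqrt{p/n},\qquad\kappa=1+K\tau,\qquad D=\sum(\lambda_j-1)^2,\qquad s=nD/p^2 .$$
Then $\lambda_j\in[1/\kappa,\kappa]$, $s\leqslant K^2$ and $\varepsilon=p^{-1/2}+s$.

Let $w_j=l_j/n$, $V=\big(\sum(l_j-T/p)^2\big)^{1/2}$ and $\beta=\sqrt{(p-1)/(np)}$. Define the convex functions
$$X=V-\beta T,\qquad\rho=\max\Big\{1,\ \frac{\max_j|l_j-n|}{\sqrt{np}},\ \frac X{\varepsilon p\sqrt n}\Big\}.$$

### D.1. Two moment bounds

For some $c_0>0$,
$$\mathbb Ee^{c_0p\rho}\leqslant C^p,\qquad\mathbb E\prod_jw_j^{-1/3}\leqslant C^p.\tag{D.1}$$
The second bound holds because $\det S/\det\Sigma$ is a product of independent $\chi^2_k$ variables, $a\leqslant k\leqslant n$, and $\mathbb E(\chi_k^2)^{-1/3}\leqslant Ck^{-1/3}$.

For the first bound, we treat the entries of the maximum separately. We have $\tau\|S-nI\|\leqslant C(p+\nu^2)$, so (4) handles the second entry.

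For the third entry, the formula $\mathbb E\,\mathrm{tr}S^2=n(n+1)\mathrm{tr}\Sigma^2+n(\mathrm{tr}\Sigma)^2$ gives $\mathbb EV^2\leqslant np(p+1)+n(n+1)D$. Also $(\beta\,\mathbb ET)^2=np(p-1)$. Hence
$$\mathbb EX\leqslant\frac{2np+n(n+1)D}{2\sqrt{np(p-1)}}\leqslant C\varepsilon p\sqrt n .$$
A locally Lipschitz function of a standard Gaussian vector satisfies the Maurey–Pisier inequality [12],
$$\mathbb Ee^{t(X-\mathbb EX)}\leqslant\mathbb Ee^{\pi^2t^2|\nabla X|^2/8}.$$
As a function of $Z$, $X$ satisfies $|\nabla X|\leqslant4\kappa\|Z\|$. For $t=c_0/(\varepsilon\sqrt n)\leqslant c_0\tau$, we get $t^2|\nabla X|^2\leqslant Cc_0^2(p+\nu^2)$ and $t\,\mathbb EX\leqslant Cp$. By (4), this proves (D.1) for small $c_0$.

### D.2. The lower bound

We construct a set of ordered vectors $y$ near the image of the mode, and bound the density of $y$ on it.

*Step 1: height of the mode.* By (D.1) and Markov's inequality, with probability at least $1/2$ we have both $\max|l_j-n|\leqslant C\sqrt{np}$ and $\prod l_j\geqslant(cn)^p$. This set has volume at most $(C\sqrt{np})^p/p!$. A maximizer $l^*$ of $\tilde f$ therefore satisfies
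$$\tilde f(l^*)\geqslant(c\sqrt{np})^p.\tag{D.2}$$

*Step 2: spacings at the mode.* By Proposition 1, $y^*=\theta(l^*)\in[1/\kappa,\kappa]^p$. Lemma 1 then gives $l_1^*-l_p^*\leqslant C\sqrt{np}$. Thus $B\leqslant Cp$ in Lemma 2. Since $\sum_{i<j}(\lambda_i^{-1}-\lambda_j^{-1})^2\geqslant\kappa^{-4}pD$, that lemma yields
$$y^*_{k+1}-y_k^*\geqslant\frac{c\,s\,g_k^*}n\geqslant\frac{c\,s\,\tau\mu_k}p,\qquad\mu_k:=\min(1,\tau g_k^*).\tag{D.3}$$
By (2), (5) and Lemma 1(iii), at $l^*$ we have
$$\sum_{k<p}l_k^*/\mu_k^2\leqslant T+\tau^{-2}\,\mathrm{tr}(LM)\leqslant2\kappa np .$$
Lemma 1 also gives $\prod_{k<p}l_k^*\geqslant(n/(e\kappa))^{p-1}$. By AM–GM, $\prod_{k<p}\mu_k\geqslant c^p$.

*Step 3: ordered perturbations.* Put $\eta_0=c_1\tau p^{-3/2}$ and $\eta_k=c_1s\tau\mu_k/p$. Consider the parallelepiped
$$0\leqslant v_1\leqslant\eta_0,\qquad-\eta_k\leqslant v_{k+1}-v_k\leqslant\eta_k+\eta_0\quad(1\leqslant k<p).$$
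For small $c_1$, (D.3) shows that $y^*+v$ is nondecreasing. Since $2\eta_k+\eta_0\geqslant c_1\tau\varepsilon\mu_k/p$, the volume of the parallelepiped is at least $(c\tau\varepsilon/p)^p$.

Under the uniform law, the increments of $v$ are independent. Their means sum to at most $c_1/\sqrt n$, and their variances to at most $Cc_1^2/n$. By Kolmogorov's inequality, for small $c_1$ at least half of the volume satisfies
$$\max_j|v_j|\leqslant\frac1{2\kappa\sqrt n}.$$

*Step 4: the density.* For such $v$, the segment from $y^*$ to $y=y^*+v$ lies in $[1/(2\kappa),2\kappa]^p$. Let $l\in\mathscr O_{p,n}$ be the preimage of $y$. By the concavity of $W$, the convexity of $\Theta$ and Lemma 1(ii),
$$\ln\frac{\tilde f(l)}{\tilde f(l^*)}\geqslant\frac12\langle v,l-l^*\rangle=-\frac12\int_0^1v^tM^{-1}v\,dt\geqslant-\frac p2 ,$$
where $M$ is evaluated along the preimage of the segment.

By Lemma 1(iii) and AM–GM, $\det(LM)\leqslant(2\kappa p)^p$. The density of $y$ equals $\tilde f(l)/\det(LM)$, which by (D.2) is at least $(c/\tau)^p$. Multiplying by the volume gives $\Pi_{p,n}(\Sigma)\geqslant(c\varepsilon/p)^p$, which is the lower bound.

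### D.3. The upper bound

Since $\varepsilon\geqslant p^{-1/2}$, we may assume that $p$ exceeds a constant depending on $K$. Put $\bar y=np/T$.

*Step 1: fixing the scale.* The event $l\in\mathscr O_{p,n}$ depends only on $Z/\|Z\|_F$, so it is independent of $\|Z\|_F^2\sim\chi^2_{np}$. The latter lies within $2\sqrt{np}$ of $np$ with probability at least $1/2$. Moreover, $T/\|Z\|_F^2\in[1/\kappa,\kappa]$. Hence $\Pi_{p,n}(\Sigma)\leqslant2\,\mathbb P(l\in\mathscr O')$, where
$$\mathscr O'=\{l\in\mathscr O_{p,n}:\ \bar y\geqslant c,\ |\bar y-1|\leqslant C\tau\}.$$

*Step 2: a deterministic estimate.* We claim that on $\mathscr O'$,
$$\sum_jl_j|y_j-\bar y|\leqslant C\rho^5\varepsilon\tau\,np.\tag{D.4}$$
Put $T_k=\sum_{j\leqslant k}l_j$, $Y_k=\bar yT_k-A_k$ and $Y=\max_kY_k$. The points $(T_k,Y_k)$ form a concave polygon from $(0,0)$ to $(T,0)$, with slopes $\bar y-y_k$. Thus the left side of (D.4) equals $2Y$, and
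$$Y_k\geqslant Y\min(T_k,T-T_k)/T\geqslant0.\tag{D.5}$$
Summation by parts and (2) give
$$\sum_{k<p}g_kY_k=\bar y\sum_jl_j^2-(n+p-1)T=\bar y\,(V^2-\beta^2T^2)\leqslant2\bar y\,VX\leqslant C\rho^2\varepsilon np^2.\tag{D.6}$$
In the last step we used $V\leqslant\rho p\sqrt n$ and $X\leqslant\rho\varepsilon p\sqrt n$.

Let $m$ be the number of indices with $l_j\geqslant T/(2p)$. Then $ml_1\geqslant T/2$ and $l_1\leqslant2\rho n$, so $m\geqslant cp/\rho$.

If $m\leqslant3$, then $l_1\geqslant cnp$, and hence $\rho\tau\geqslant cp$. In this case (D.4) follows from the trivial bound $Y\leqslant np$.

Otherwise, put $r=\lfloor m/4\rfloor\geqslant cp/\rho$ and $G=l_r-l_{3r}$. In (1) with $k=2r$, keep only the terms with $r<i\leqslant2r<j\leqslant3r$. Since $Y_{2r}\geqslant0$,
$$\frac{r^2T}{pG}\leqslant A_{2r}-2rn\leqslant\bar y\sum_{j\leqslant2r}\Big(l_j-\frac Tp\Big)\leqslant Cr\rho\sqrt{np}.$$
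Hence $G\geqslant c\sqrt{np}/\rho^2$. By (D.5), $Y_k\geqslant Yr/(2p)$ for $r\leqslant k<3r$. The left side of (D.6) is therefore at least $cY\sqrt{np}/\rho^3$, which proves (D.4).

*Step 3: the density.* Apply Lemma 3 with $J=\{1,\dots,p\}$ and the log-convex function $\psi=e^{c_0p\rho/4}\prod w_j^{-1/4}$. By (D.1) and Hölder's inequality, $\mathbb E\psi\leqslant C^p$.

For $k<p$, concavity gives $g_k\leqslant8nw_k^{7/8}(w_k^{1/8}-w_{k+1}^{1/8})$, and the differences sum to at most $2\rho\tau$. Since $a\geqslant n/p$, we also have $g_p\leqslant pw_p/\tau$. By AM–GM, $\prod_{j\leqslant p}g_j\leqslant(C\rho/\tau)^p\prod w_j^{7/8}$. The density $q$ of $y$ thus satisfies
$$q(y)\leqslant(C\rho/\tau)^p\,e^{-c_0p\rho/4}\prod_jw_j^{9/8}.\tag{D.7}$$

*Step 4: integration.* Cover the range of $\bar y$ on $\mathscr O'$ by a grid of mesh $\tau/\sqrt p$ with at most $C\sqrt p$ points. If $y_0$ is the grid point nearest to $\bar y$, then (D.4) and AM–GM give
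$$\prod_jw_j\Big(1+\frac{|y_j-y_0|}{\varepsilon\tau}\Big)\leqslant(C\rho^5)^p .$$
Insert this in (D.7), and absorb the powers of $\rho$ in the exponential. On the image of $\mathscr O'$ we obtain
$$q(y)\leqslant(C/\tau)^p\sum_{y_0}\prod_j\Big(1+\frac{|y_j-y_0|}{\varepsilon\tau}\Big)^{-9/8}.$$
Each product is symmetric in $y$, so its integral over $y_1\leqslant\dots\leqslant y_p$ equals $(16\varepsilon\tau)^p/p!$. This proves the upper bound. □

## E. Proof of Proposition 5

Put $R=\ln\kappa$, and let $\zeta>0$ be small in terms of $\gamma$. Constants may depend on $\kappa$ and $\zeta$. Subtracting the formulas for $y_{k+1}$ and $y_k$ gives, for $k<p$,
$$Q_k:=4+g_k(y_{k+1}-y_k)=g_k^2\bigg[\frac a{l_kl_{k+1}}+\sum_{i\ne k,k+1}\frac2{(l_k-l_i)(l_{k+1}-l_i)}\bigg].\tag{E.1}$$
Every term on the right is positive, and $l\in\mathscr O_{p,n}$ if and only if $Q_k\geqslant4$ for all $k$.

### E.1. Below the threshold

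For $n\leqslant2p$, the claim follows from Proposition 4. For $2p\leqslant n\leqslant p^{3/2}$, it follows from (4) and (6). We may thus assume that $p^{3/2}\leqslant n\leqslant(1-\gamma)n^\star$, and that all $\lambda_j\in[1,\kappa]$.

The idea is to map each spectrum without violations to many spectra with a violation, by closing one gap at a time.

*Step 1: good indices.* We have $l_jh_j^t\Sigma^{-1}h_j\leqslant\|Z\|^2$, so $l_j\theta_j\leqslant\mathbb E[\|Z\|^2\mid l]$. By (4), $\|Z\|^2/n\to1$ in mean. Hence the set
$$\mathcal T=\{l:\ n/2\leqslant l_j\leqslant2\kappa n\ \text{ and }\ l_j\theta_j\leqslant(1+\zeta)n\ \text{ for all }j\}$$
has probability tending to one, uniformly in $\Sigma$.

On $\mathscr O_{p,n}\cap\mathcal T$, the quantities $\ln(\theta_{k+1}/\theta_k)$, $g_k$ and $y_{k+1}-y_k$ are nonnegative. By Lemmas 1 and 2, their sums over $k<p$ are at most $R$, $2\kappa n$ and $2$, respectively. So for large $p$, at least $cp$ indices $k$ satisfy
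$$\ln\frac{\theta_{k+1}}{\theta_k}\leqslant\frac{(1+\zeta)R}p,\qquad g_k\leqslant\frac{Cn}p,\qquad y_{k+1}-y_k\leqslant\frac Cp.\tag{E.2}$$
Let $E_k$ be the subset of $\mathscr O_{p,n}\cap\mathcal T$ on which (E.2) holds. Then
$$\sum_k\mathbb P(E_k)\geqslant cp\;\mathbb P(\mathscr O_{p,n}\cap\mathcal T).\tag{E.3}$$
On $E_k$ we have $Q_k\leqslant\omega:=C\ln p$. By (E.1), every other eigenvalue is then at distance at least $g_k/\omega$ from $l_k$ and $l_{k+1}$. The same is true of the origin, since $l_p\geqslant n/2$.

*Step 2: closing a gap.* Let $\mathcal S_k$ be the linear map that multiplies $l_k-l_{k+1}$ by $\eta=\omega^{-2}$ and fixes $l_k+l_{k+1}$ and the other coordinates. It has Jacobian $\eta$ and maps $\mathscr D_p$ into itself. It increases $(l_k-x)(l_{k+1}-x)$ for every $x\notin[l_{k+1},l_k]$. For $l\in E_k$, (E.1) therefore gives
$$Q_k(\mathcal S_kl)\leqslant\eta^2Q_k(l)\leqslant\omega^{-3}.$$
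For $j\ne k$, the gap $g_j$ does not decrease, and each distance in the denominators of (E.1) grows by a factor of at most $1+\omega/2\leqslant\omega$. Hence $Q_j(\mathcal S_kl)\geqslant4\omega^{-2}$.

So $k$ is the unique minimizer of $j\mapsto Q_j(\mathcal S_kl)$. It follows that the sets $\mathcal S_kE_k$ are pairwise disjoint.

*Step 3: the cost.* Let $l\in E_k$ and $t=g_k/(l_k+l_{k+1})$. Under $\mathcal S_k$, the factor $l_k-l_{k+1}$ of $f$ is multiplied by $\eta$, and the rest of the Vandermonde product does not decrease. The product $l_kl_{k+1}$ is multiplied by $(1-\eta^2t^2)/(1-t^2)\geqslant e^{(1-\eta^2)t^2}$.

Using the convexity of $\Theta$, and then (E.2) and the definition of $\mathcal T$, we obtain
$$\begin{aligned}\ln\frac{f(\mathcal S_kl)}{\eta f(l)}&\geqslant\frac{n-p-1}2(1-\eta^2)t^2-\frac{g_k(\theta_{k+1}-\theta_k)}4\\&\geqslant(1-o(1))\frac{nt^2}2-(1+o(1))(1+\zeta)^2\frac{nRt}{2p}\\&\geqslant-(1+o(1))(1+\zeta)^4\frac{nR^2}{8p^2}.\end{aligned}$$
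For small $\zeta$ and large $p$, this is at least $-(1-\gamma/2)\ln p$. Disjointness and (E.3) now yield
$$1\geqslant\sum_k\mathbb P(\mathcal S_kE_k)\geqslant\eta^2p^{-1+\gamma/2}\sum_k\mathbb P(E_k)\geqslant\frac{c\,p^{\gamma/2}}{(\ln p)^4}\;\mathbb P(\mathscr O_{p,n}\cap\mathcal T).$$
This proves (i).

### E.2. Above the threshold

Let $\Sigma=\Sigma(r)$ and $\delta_k=\ln(l_k/l_{k+1})$. By (E.1), $Q_k\geqslant a\delta_k^2$. It therefore suffices to show that all $\delta_k\geqslant2/\sqrt a$ with probability tending to one.

Let $G=ZZ^t$. By (4), the convex set $\mathcal K=\{\|G-nI\|<\zeta n\}$ has probability tending to one. We work conditionally on $\mathcal K$.

*Step 1: the mean of a gap.* Let $S'$ and $S''$ be obtained from $S$ by deleting the last and the first row and column, respectively. The conditional law of $G$ is invariant under permutations of the coordinates, so $S''$ has the law of $rS'$. By interlacing, $l_k\geqslant l_k(S')$ and $l_{k+1}\leqslant l_k(S'')$. Hence
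$$\mathbb E[\delta_k\mid\mathcal K]\geqslant-\ln r=\frac R{p-1}.$$

*Step 2: concentration.* We use the following consequence of the logarithmic Sobolev inequality ([4] and [7, Ch. 5]). If a density $e^{-\Phi}$ on an open convex set satisfies $\nabla^2\Phi\succeq bI$, then any $\ell$-Lipschitz function falls more than $t$ below its mean with probability at most $e^{-bt^2/(2\ell^2)}$.

The density of $G$ is proportional to $(\det G)^{(n-p-1)/2}e^{-\mathrm{tr}\,G/2}$. On $\mathcal K$, with the Frobenius norm, we may therefore take
$$b=\frac{n-p-1}{2(1+\zeta)^2n^2}.$$
The vectors $q_j=G^{1/2}\Sigma^{1/2}h_j/\sqrt{l_j}$ are orthonormal, and wherever the spectrum is simple,
$$d\ln l_j=q_j^tG^{-1/2}(dG)\,G^{-1/2}q_j .$$
Thus $\delta_k$ is Lipschitz on $\mathcal K$ with $\ell=\sqrt2/((1-\zeta)n)$.

Since $2/\sqrt a=o(1/p)$, a union bound gives
$$\mathbb P(l\notin\mathscr O_{p,n}\mid\mathcal K)\leqslant p\exp\bigg[-(1-o(1))\Big(\frac{1-\zeta}{1+\zeta}\Big)^2\frac{nR^2}{8p^2}\bigg].$$
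For $n\geqslant(1+\gamma)n^\star$ and small $\zeta$, the right side tends to zero. This proves (ii). □
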